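# THE PROBABILITY THAT FIXED-STEP PATH FOLLOWING LOSES A ROOT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Follow all $\mathcal D$ roots along a linear homotopy to a Gaussian system of $n\ge2$ equations of degrees at least 2, using $k$ equal projective Newton steps. Shub and Smale bounded the probability of failure by $\mathcal D/k$ times a polynomial in the input size $N$. We show that for a typical start system the true order is $\mathcal Dk^{-3/2}$, up to powers of $N$. The upper bound holds for all $k$, and the lower bound for $k\ge N^C\mathcal D^{2/3}$. Thus their step count $\mathcal D/(1-\sigma)$ for success probability $\sigma$ can be replaced by its $2/3$ power, and this is optimal for the algorithm when $1-\sigma\le N^{-C}$.

## 1. Introduction.

### 1A. The Probability of Failure.

Let $\mathcal H_{(d)}$ be the space of homogeneous systems $f:\mathbb C^{n+1}\to\mathbb C^n$ of degrees $d_1,\dots,d_n$. Throughout, $n\ge2$ and $d_i\ge2$. Put $D=\max d_i$, $\mathcal D=\prod d_i$ and $N=\dim\mathcal H_{(d)}$, so that $N\ge\max(12,n,D)$. We use Weyl's unitarily invariant norm and the Gaussian density $\pi^{-N}e^{-\|f\|^2}$. Let $\Sigma$ be the hypersurface of systems with a singular zero. The letter $C$ denotes universal constants, which may change from line to line.

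Given a start system $g\notin\Sigma$, put $f_t=(1-t)g+tf$ and $t_j=j/k$. From each zero $x_0$ of $g$ compute
$$x_j=N_{f_{t_j}}(x_{j-1}),\quad 1\le j\le k,\qquad N_f(x)=x-(Df(x)|_{x^\perp})^{-1}f(x).$$
A point $x$ is an *approximate zero* of $f$ with associated zero $\zeta$ if $d(N_f^i(x),\zeta)\le2^{1-2^i}d(x,\zeta)$ for all $i$, where $d$ is the projective distance. The algorithm *succeeds* if its $\mathcal D$ outputs $x_k$ are approximate zeros of $f$ with distinct associated zeros. Let $P_g(k)$ be the probability that it fails for Gaussian $f$, and let $P(k)$ be the average of $P_g(k)$ over Gaussian $g$.

**Theorem A.** *For each $k\ge1$ there is a set of start systems $g$, of Gaussian measure at least $1-1/N$, on which*

(a) $P_g(k)\le N^C\,\mathcal D\,k^{-3/2}$,

(b) $P_g(k)\ge N^{-C}\,\mathcal D\,k^{-3/2}$, *provided that $k\ge N^C\mathcal D^{2/3}$.*

*The same two statements hold for $P(k)$.*

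Let $k(\sigma)$ be the least integer such that $P(k)\le1-\sigma$ for all $k\ge k(\sigma)$. Solving for $k$ gives the following.

**Corollary.** *We have*
$$N^{-C}\Big(\frac{\mathcal D}{1-\sigma}\Big)^{2/3}\le k(\sigma)\le N^{C}\Big(\frac{\mathcal D}{1-\sigma}\Big)^{2/3},$$
*where the right inequality holds for all $0<\sigma<1$ and the left one for $1-\sigma\le N^{-C}$.*

**Remarks.** (1) Theorem A of Shub–Smale [1996], which we call Bez IV, gives the step count $cD^3\mathcal Dn^2(n+1)(N-1)(N-2)/(1-\sigma)$, for a start system found by averaging. For $n$ quadrics and $1-\sigma=N^{-C}$ this is $2^n$, up to powers of $n$. The Corollary shows that the right value is $2^{2n/3}$. We know of no earlier improvement of the exponent for equal steps, and of no matching lower bound.

(2) Part (b) concerns actual failure, rather than failure of a test such as the $\alpha$-test. On the event that we construct, two outputs converge quadratically to the same zero.

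(3) Bez IV works on the unit sphere, while we use Gaussian systems and equal steps in $t$. Our proofs need only that the steps lie between $h/4$ and $h$, where $h=1/k$. The partition may even depend on $f$.

(4) Adaptive steps give a polynomial average count per path; see Shub [2009], Beltrán–Pardo [2011] and Bürgisser–Cucker [2011]. Our lower bounds do not apply to those algorithms.

(5) It is well known that branch points near the path cause path jumping; see Telen–Van Barel–Verschelde [2020]. Hauenstein–Hills–Sommese–Wampler use the distribution of branch points to study failure in finite precision. Our arithmetic is exact, and we determine how near a branch point must be to do harm.

(6) We have not optimized $C$. For $k<N^C\mathcal D^{2/3}$ we prove no lower bound on $P_g(k)$.

### 1B. Arbitrary Start Systems.

Let $(\zeta,v)$ be a random orthonormal pair in $\mathbb C^{n+1}$. Define $\chi(g)$ as the largest $\chi\le1$ such that, with probability at least $1/2$, both singular values of the $n\times2$ matrix $(g(\zeta),Dg(\zeta)v)$ are at least $\chi$. If $g\notin\Sigma$, this matrix has rank 2 for some pairs with $\zeta$ near a zero of $g$. By analyticity it then has rank 2 almost everywhere, so $\chi(g)>0$.

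**Theorem B.** *Let $g\notin\Sigma$ and $\|g\|\le N$, and put $L=N/\chi(g)$.*

(a) $\liminf_{k\to\infty}k^{3/2}P_g(k)\ge L^{-C}\mathcal D$.

(b) *For $0<\rho\le1$, the probability that some $f_t$, $0\le t\le1$, has a zero with $\mu_{\rm norm}\ge1/\rho$ is at least $L^{-C}\min(1,\mathcal D\rho^2)$.*

Here $\mu_{\rm norm}$ is the normalized condition number of Bez IV. By (a), no such start system improves the exponent $3/2$. By (b), the factor $\mathcal D\rho^2$ in Theorem 2 of Bez IV is sharp up to powers of $L$. So Theorem A(a) cannot be proved by keeping $\mu_{\rm norm}^2$ below $k$.

### 1C. The Source of the Exponent.

**Example 1.** Newton's map for $y^2-\tau$ is $y\mapsto\frac12(y+\tau/y)$, and its basins are half-planes (Cayley [1879]). Suppose $\operatorname{Im}\tau\ne0$, and consider the convex cone
$$\operatorname{Re}y>0,\qquad\operatorname{Re}(\tau/y)>0.$$
It contains $\sqrt\tau$ and lies in its basin. Newton's map preserves it, and it grows when $\operatorname{Re}\tau$ increases. Hence no step size causes a jump as $\tau$ moves to the right, however close it passes to $0$.

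**Example 2.** For $y^2+2\kappa y\tau-\tau$ the midpoint of the roots moves by $\kappa h$ in a step of size $h$. Near $\tau=0$ the iterates have size $\sqrt h$, so the relative perturbation of Example 1 is of order $\sqrt h$. This suggests that a jump requires $|\operatorname{Im}\tau|$ to be of order at most $h\cdot\sqrt h$.

Section 2 proves this in all dimensions, together with a converse. Section 3 applies it to homotopy paths. The upper bound is proved in Section 4 and the lower bounds in Section 5.

## 2. Newton's Method Near a Fold.

Let $M\ge2$ and $B\ge1$. Write $x=(y,w)\in\mathbb C\times\mathbb C^{n-1}$, and denote the two components of a map into this space by the subscripts 1 and 2. A *standard fold* is a family $F_\tau=G+\tau H$ of such maps, holomorphic on $\|x\|<1/M$, with
$$G(0)=0,\quad DG(0)(y,w)=(0,w),\quad\partial_y^2G_1(0)=2,\quad\partial_y\partial_wG_1(0)=0,\quad H_1(0)=-1,\tag{2.1}$$
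$$\|D^2G\|,\|D^3G\|\le M,\qquad\|H\|,\|DH\|,\|D^2H\|\le B.\tag{2.2}$$
Its *drift* is $\kappa=\frac12\partial_yH_1(0)$. A *step* at time $\tau$ is any move
$$x'=x-(DF_\tau(x)+E)^{-1}F_\tau(x),\qquad\|E\|\le M(\|x\|+B^{-1})\|F_\tau(x)\|.\tag{2.3}$$
In this section the constants implied by $O$, $\lesssim$ and $\asymp$ depend only on $M$.

**Lemma 1.** *If $B^4|\tau|$ is small enough, then $F_\tau$ has exactly two zeros, counted with multiplicity, in a ball about $0$ whose radius depends only on $M$. They are $\zeta^\pm(\tau)=(\pm\sqrt\tau,0)+O(B|\tau|)$. For $\tau\ne0$,*
$$\|DF_\tau(\zeta^\pm)^{-1}\|\asymp|\tau|^{-1/2},\qquad\|d\zeta^\pm/d\tau\|\lesssim|\tau|^{-1/2}.$$

*Proof.* The second equation gives $w=O(|y|^2+B|\tau|)$ by the implicit function theorem. The first then reads $y^2-\tau+O(|y|^3+B|y\tau|+B^2|\tau|^2)=0$, and Rouché's theorem locates the zeros. At a zero, $DF_\tau$ has diagonal blocks $2y+O(B|\tau|)$ and $I+O(|y|)$, and off-diagonal blocks $O(|y|)$. Also $H=(O(1),O(B))$ there. The estimates follow. □

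**Theorem 1.** *There are $K\ge1$ and $c>0$, depending only on $M$, with the following property. Let $h^{3/4}\le W\le cB^{-4}$. Let $\tau_0,\dots,\tau_J$ have a common imaginary part $\eta$, with*
$$|\eta|\le W,\qquad h/4\le\tau_{j+1}-\tau_j\le h,\qquad-\operatorname{Re}\tau_0,\ \operatorname{Re}\tau_J\in[W,2W].$$
*Let $x_0$ be within $c\sqrt W$ of one of the two zeros of $F_{\tau_0}$, and obtain $x_j$ from $x_{j-1}$ by a step at time $\tau_j$. Then all steps are defined and $\|x_J-\zeta\|\lesssim h/\sqrt W$ in each of the following cases.*

(a) *$|\kappa|\le M$, $|\eta|\ge Kh^{3/2}$, and $\zeta$ is the continuation of the initial zero along $[\tau_0,\tau_J]$.*

(b) *$|\kappa-K|\le1$, $|\eta|\le h^{3/2}$, and $\zeta$ is the zero of $F_{\tau_J}$ with $\operatorname{Re}y>0$, whichever zero was the initial one.*

*Proof.* We choose $K$ after the other constants, and $c$ last. The symbol $o(\cdot)$ refers to $c\to0$. Square roots are principal. Put $h_j=\tau_{j+1}-\tau_j$ and $\rho_j=\max(|\tau_j|,h)^{1/2}$. Note that $B\rho_j^2=o(\rho_j^{3/2})$.

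*Step 1. Away from the fold.* By Lemma 1 and Taylor's formula, a step near a zero satisfies $\|x'-\zeta\|\lesssim\|x-\zeta\|^2|\tau|^{-1/2}$. So there is $c_1\le1/100$ such that $\|x-\zeta\|\le2c_1|\tau|^{1/2}$ implies $\|x'-\zeta\|\le\frac14\|x-\zeta\|$.

Say that $x_j$ is *captured* by a branch $\zeta$ if $e_j=\|x_j-\zeta(\tau_j)\|\le c_1\rho_j$. Call $j$ *far* if $|\tau_j|\ge C_1h$ and *near* otherwise, where $C_1$ is large in terms of $c_1$. The near indices form an interval of bounded length. If $j$ is far, capture passes from $x_{j-1}$ to $x_j$, and $e_j\le\frac14e_{j-1}+O(h/\rho_j)$.

There are $\gtrsim h^{-1/4}$ indices with $\operatorname{Re}\tau_j\ge W/2$. So we are done if no index is near. Otherwise it suffices to prove capture by the stated zero within $O(\log(1/h))$ steps after the near indices.

*Step 2. Reduction to one variable.* Put $\kappa_0=0$ in case (a) and $\kappa_0=K$ in case (b). Consider the step from $x_{j-1}=(y,w)$ at time $\tau=\tau_j$, and write
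$$\rho=\rho_j,\qquad R=R_j=|y|+\rho,\qquad Y=Y_j=y+\kappa_0\tau.$$
Suppose that
$$R\le c_2,\qquad\|w\|\le C_2(R^2+B\rho^2),\tag{2.4}$$
where $c_2$ is small in terms of $C_2$. Then $\|w\|\le R^{3/2}$, and Taylor's formula gives
$$F_\tau=\big(Y^2-\tau+O(R^3),\ w+O(R^2+B\rho^2)\big),\qquad E=O(R^2),$$
$$DF_\tau+E=\begin{pmatrix}2Y+O(R^2)&O(R^{3/2})\\O(R)&I+O(R)\end{pmatrix}.$$
Eliminating the second block yields
$$Y_{j+1}=\frac{Y_j^2+\tau_j+O(R_j^3)}{2Y_j+O(R_j^2)}+\kappa_0h_j.\tag{2.5}$$
The step is defined when the denominator is nonzero.

The second row gives $w'=O(R^2+B\rho^2+R|y'|)$. This uses only $\|w\|\le R$, so its constant is independent of $C_2$. If $|y|\ge3\rho$, then $|y'|\ge|y|/3$ by (2.5). Hence $R\lesssim|y'|+\rho$ in all cases. For large $C_2$, the second condition in (2.4) therefore reproduces itself. It holds for $j=2$ because $x_0$ and $x_1$ are captured. From now on only $R_j\le c_2$ needs checking.

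In case (b) we have $|\eta|\le R_j^3$, so we may replace $\tau_j$ by its real part in (2.5). We do so for the rest of the proof; this changes $\rho_j$ by a factor $1+o(1)$. Put
$$Z_j=\tfrac12(Y_j+\tau_j/Y_j).$$
When $|Y_j|\asymp\rho_j$, the fraction in (2.5) equals $Z_j+O(\rho_j^2)$.

*Step 3. Leaving the fold.* We measure depth in the cone of Example 1 by
$$m_j(Y)=\min\Big(\operatorname{Re}Y,\ \operatorname{Re}\frac{Y\bar\tau_j}{|\tau_j|}\Big),\qquad\Phi_j(Y)=\frac{2\rho_j\,m_j(Y)}{|Y|^2+\rho_j^2},$$
with $m_j(Y)=\operatorname{Re}Y$ if $\tau_j=0$.

*Claim. Let $i$ be near, with $|Y_i|\asymp\sqrt h$, and with $\tau_i\ge0$ in case (b). If $\Phi_i(Y_i)\ge C_3\sqrt h$ for a large constant $C_3$, then $x_j$ is captured by $\zeta^+$ at a far index $j$ with $i<j\le i+O(\log(1/h))$.*

Suppose $m_j(Y_j)>0$. We examine in turn the exact Newton map, the errors, and the change of time.

The function $m_j$ is superadditive and positively homogeneous, and $m_j(\tau_j/Y)=|\tau_j||Y|^{-2}m_j(Y)$. With $\theta_j=\frac12(1+|\tau_j|/|Y_j|^2)$ we get
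$$m_j(Z_j)\ge\theta_jm_j(Y_j),\qquad|Z_j|\le\theta_j|Y_j|.$$
Since $\theta_j\ge\frac12$ and $\theta_j|Y_j|^2\le\frac12(|Y_j|^2+\rho_j^2)$, it follows that $\Phi_j(Z_j)\ge\frac25\Phi_j(Y_j)$. For far $j$ there is the identity
$$|Z_j|^2+\rho_j^2=\theta_j^2|Y_j|^2(1+\omega^2),\qquad\omega=1-\frac{|Y_j-\sqrt{\tau_j}|^2}{|Y_j|^2+\rho_j^2},$$
and $\omega>0$ in the cone. Thus $\Phi_j(Z_j)\ge\frac2{1+\omega^2}\Phi_j(Y_j)$ for far $j$.

Next, $\Phi_j$ is Lipschitz for the chordal metric in the variable $Y/\rho_j$, and it vanishes at $\infty$. Assume that
$$|Y_j|^2+|\tau_j|\gtrsim h.\tag{2.6}$$
Then the vector $(Y_j^2+\tau_j,\,2\rho_jY_j)$ has norm $\asymp R_j^2$. Its determinant with the perturbation $(O(R_j^3),O(\rho_jR_j^2))$ is $O(\rho_jR_j^4)$. So the errors in (2.5) change $\Phi_j$ by $O(\rho_j)$.

Condition (2.6) is clear if $j=i$ or $|\tau_j|\ge h/8$. Otherwise we are in case (a) and $\operatorname{Re}\tau_{j-1}\le-h/8$. The cone $m_{j-1}>0$ then has opening at most $\pi/2$, and it contains $Y_{j-1}$ and $\tau_{j-1}/Y_{j-1}$. Hence $|Z_{j-1}|^2\ge|\tau_{j-1}|/2$, and the chordal estimate at $j-1$ gives $|Y_j|\gtrsim\sqrt h$.

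Finally, if $m_j(Y)>0$ then $m_{j+1}(Y)\ge m_j(Y)$, because
$$\operatorname{Re}(Y\bar\tau_{j+1})\ge(|\tau_j|+h_j)\,m_j(Y)\ge|\tau_{j+1}|\,m_j(Y).$$
Replacing $\rho_j$ by $\rho_{j+1}$ decreases $\Phi$ by at most the ratio of these numbers. In case (b) we have $m_j=\operatorname{Re}$, so adding $Kh_j$ decreases $\Phi$ by at most a factor $1+o(1)$.

Write $\phi_j=\Phi_j(Y_j)/\rho_j$. As long as $\phi_j$ exceeds a large constant, we have $|Y_j|\le2/\phi_j$, so $R_j\le c_2$. The estimates above then show that the step is defined and that
$$\phi_{j+1}\ge\tfrac16\phi_j-O(1).$$
If moreover $j$ is far and $|Y_j-\sqrt{\tau_j}|\ge c_1\rho_j$, they give
$$\phi_{j+1}\ge(1+c')\phi_j-O(1),$$
with $c'>0$ depending on $c_1$. For large $C_3$, therefore, $\phi_j$ stays large through the near indices and then grows geometrically. But $\phi_j\le h^{-1/2}$. So within $O(\log(1/h))$ steps we reach a far $j$ with $|Y_j-\sqrt{\tau_j}|<c_1\rho_j$. By (2.4) and Step 1, $x_j$ is captured by $\zeta^+$. This proves the Claim.

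*Step 4. Case (a).* By complex conjugation and the symmetry $y\mapsto-y$, we may assume that $\eta>0$ and that the initial zero is $\zeta^+$. Let $i$ be the first near index. Put
$$\alpha_j=\arg(Y_j/\sqrt{\tau_j}),\qquad\psi_j=\tfrac\pi2-\arg\sqrt{\tau_j},\qquad\beta_j=\psi_j-|\alpha_j|.$$
The $\psi_j$ are positive and increasing, and $m_j(Y_j)=|Y_j|\sin\beta_j$.

For $2\le j<i$, capture gives $|Y_j/\sqrt{\tau_j}-1|\le2c_1$, so $|\arg(Z_j/\sqrt{\tau_j})|\le\frac12|\alpha_j|$. Hence $|\alpha_{j+1}|\le\frac12|\alpha_j|+\psi_{j+1}-\psi_j+O(\rho_j)$, that is,
$$\beta_{j+1}\ge\tfrac12\beta_j+\tfrac12\psi_j-O(\rho_j).$$
Since $i\gtrsim h^{-1/4}$ and $\rho_{i-l}\lesssim\sqrt{lh}$ for $l\ge1$, summation gives $\beta_i\ge\frac12\psi_{i-1}-O(\sqrt h)$. Now $\psi_{i-1}\gtrsim\eta/h\ge K\sqrt h$ and $|Y_i|\asymp\sqrt h$. For large $K$ the Claim applies.

*Step 5. Case (b).* Let $i$ be the first index with $\tau_i\ge0$. For $j<i$ we have $\operatorname{Re}Z_j=q_j\operatorname{Re}Y_j$, where $q_j=\frac12(1-|\tau_j|/|Y_j|^2)$. Suppose that
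$$|Y_j|\asymp\rho_j,\qquad|Y_j|^2\ge\tfrac{10}{11}|\tau_j|.\tag{2.7}$$
Then $-\frac1{20}\le q_j\le\frac12$, and
$$\operatorname{Re}Y_{j+1}=q_j\operatorname{Re}Y_j+Kh_j+O(\rho_j^2).\tag{2.8}$$

For far $j<i$, (2.7) follows from capture. It extends to the boundedly many remaining $j<i$ by induction. Indeed, from the last far index on, (2.8) gives $\operatorname{Re}Y_j=O(Kh)=o(\sqrt h)$. Therefore $|Y_{j+1}|=(1+o(1))\theta_j|Y_j|$, and $\theta_j|Y_j|\ge\max(|\tau_j|^{1/2},|Y_j|/2)$. This also shows that $|Y_i|\asymp\sqrt h$.

Summing (2.8) gives $\operatorname{Re}Y_i=KU_i+O(h)$, where $U_2=0$ and $U_{j+1}=q_jU_j+h_j$. By induction $0\le U_j\le2h$ and $U_{j+1}\ge h/4-h/10$. Hence $\operatorname{Re}Y_i\ge\frac3{20}Kh-O(h)$, for either initial zero. For large $K$ the Claim applies. □

## 3. Following a Path.

In this section $\|f\|,\|g\|\le N$, and $t$ may be complex with $|t|\le2$. Implied constants are universal. For $\phi\in\mathcal H_{(d)}$ put $\tilde\phi=N^{-6}\operatorname{Diag}(d_i^{-1/2})\phi$. Given a zero $\zeta$ of $f_t$ of norm 1, define for $z\in\zeta^\perp$
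$$F(z)=\tilde f_t(\zeta+z),\qquad\dot F(z)=(\tilde f-\tilde g)(\zeta+z).$$
Recall that $\|D^j\phi(x)\|\le D^j\|\phi\|\|x\|^D$ for $\|x\|\ge1$. So on $\|z\|\le1/N$, both maps and their first three derivatives have norm at most $1/N$. Distances in this chart, and singular values at a zero $z$, agree with the intrinsic ones up to a factor $1+O(D\|z\|^2)$.

Euler's identity shows that projective Newton takes the form
$$z'=z-(DF(z)+E)^{-1}F(z),\qquad E=-\frac{\operatorname{Diag}(d_i-1)F(z)\,z^*}{1+\|z\|^2},\tag{3.1}$$
whenever the inverse exists and $z,z'$ lie in this ball.

Let $s_1\le s_2$ be the two least singular values of $A=DF(0)$. Choose unit singular vectors with $Av=s_1u$ and $A^*u=s_1v$, and put
$$a=\tfrac12u^*D^2F(0)(v,v),\qquad b=u^*\dot F(0),\qquad p=u^*D\dot F(0)v,\qquad\nu=|ab|s_2.$$
In this notation $\mu_{\rm norm}(f_t,\zeta)=N^{-6}\|f_t\|/s_1$. We call $(t,\zeta)$ a *fold* if $s_1=0$ and $\nu\ne0$.

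**Lemma 2.** *There is a universal $M$ with the following property. In each case below, affine changes of variables and equations, together with the time change $t'=t_0+T\tau$, turn the homotopy into a standard fold centered at $(t_0,\zeta_0)$. They turn projective Newton steps into steps (2.3).*

(i) *$(t_0,\zeta_0)=(t,\zeta)$ is a fold, and $T>0$, $\lambda\in\mathbb C$ satisfy $a\lambda^2=-bT$ and $|\lambda|\le|a|s_2$. Then $B\lesssim1+|\lambda|/(|b|s_2)$ and $\kappa=-\lambda p/2b$.*

(ii) *$s_1/\nu^2$ is sufficiently small, and $a\lambda^2=-bT$ with $|\lambda|=\nu$, $T>0$. Then $B\lesssim1$, $|\kappa|\le M$ and $\nu^3\le T\le1$. The center is a fold with*
$$t_0-t=\frac{s_1^2}{4ab}\big(1+O(s_1/\nu^2)\big),\qquad d(\zeta,\zeta_0)\lesssim s_1/|a|,\tag{3.2}$$
*and $\zeta$ is one of its two zeros at time $t$.*

*In both cases a displacement $\Delta x$ corresponds to $\Delta z$ with $|a\lambda|\|\Delta x\|\lesssim\|\Delta z\|\lesssim|\lambda|\|\Delta x\|$. When $B^4|t'-t_0|/T$ is small, the two zeros at time $t'$ have least singular value $s_1'$ satisfying*
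$$\sqrt{|ab|\,|t'-t_0|}\lesssim s_1'\lesssim\sqrt{|t'-t_0|/T}.\tag{3.3}$$

*Proof.* Substitute $z=\lambda yv+a\lambda w$ with $w\perp v$, and replace the time by $t+T\tau$. Multiply the $u$-component of the equations by $(a\lambda^2)^{-1}$, and the $u^\perp$-component by $(a\lambda A|_{v^\perp})^{-1}$.

On $\|x\|\le1$ we obtain $\partial_y^2G_1=2+O(|\lambda/a|)$. The other second and third derivatives of $G_1$ are $O(1)$, and those of $G_2$ are $O(|\lambda|/(|a|s_2))$. Moreover $H_1(0)=-1$, and $H$ and its first three derivatives are $O(1+|\lambda|/(|b|s_2))$. The drift is $-\lambda p/2b$.

The multiplier has norm $|a\lambda^2|^{-1}$, and its inverse has norm at most $|a\lambda|$. So the term $E$ of (3.1) acquires norm at most $D|\lambda|\|x\|\|F_\tau(x)\|\le\|x\|\|F_\tau(x)\|$.

Thus (2.1) holds, except that $\partial_yG_1(0)=\varepsilon:=s_1/(a\lambda)$ and that $G_1$ may contain a term $y\,l(w)$ with $l$ linear and bounded. In case (i), $\varepsilon=0$. Using $y+\frac12l(w)$ as the first coordinate removes the mixed term and leaves $\kappa$ unchanged.

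In case (ii), $|\varepsilon|\le s_1/\nu^2$. Solving the second equation for $w$ leaves a holomorphic equation
$$q(y,\tau)=\varepsilon y+y^2-\tau+O(|y|^3+|y\tau|+|\tau|^2)=0.$$
By the inverse function theorem, $q=\partial_yq=0$ has a solution with $y=-\varepsilon/2+O(\varepsilon^2)$ and $\tau=-\varepsilon^2/4+O(\varepsilon^3)$. This gives (3.2). Move the origin to that solution. Linear changes of the form $I+O(\varepsilon)$ in source and target, followed by the same shear, restore (2.1).

Finally, (3.3) follows from Lemma 1, the norms just computed, and $|a\lambda|^2=|ab|T$. □

Fix this $M$ and the corresponding $K$. Let $h=1/k$ be smaller than a suitable universal constant, and put
$$W=h^{3/4},\qquad\ell_0=C_0\sqrt h,$$
with $C_0$ large. Assume that $f_t\notin\Sigma$ for $0\le t\le1$. This holds almost surely, since $\Sigma$ has real codimension 2.

Say that $x_j$ is *on* a path of zeros $\zeta(t)$ if $d(x_j,\zeta(t_j))\le\sqrt h$. A path has speed at most $1/s_1$. By (3.1), a Newton step satisfies $d(x',\zeta)\lesssim d(x,\zeta)^2/s_1$ when $d(x,\zeta)/s_1$ is small. So for large $C_0$ we have:

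(∗) *Iterates stay on a path as long as $s_1\ge\ell_0$ along it, and they are then approximate zeros associated to it.*

The *window* of a fold runs from the last $t_j\le\operatorname{Re}t_0-W$ to the first $t_j\ge\operatorname{Re}t_0+W$. Call a chart from Lemma 2 *admissible* if
$$|ab|\ge h^{1/5},\qquad B^4h^{3/5}\lesssim T\le1,\qquad|\operatorname{Im}t_0|\le W,\qquad2W\le\operatorname{Re}t_0\le1-2W.$$
For such a chart $\sqrt{|ab|W}\ge h^{19/40}$. By (3.3), both paths of the fold therefore satisfy
$$s_1>2\ell_0\quad\text{when}\quad W/2\le|t-\operatorname{Re}t_0|\le4W.\tag{3.4}$$

Theorem 1 applies in the window, with $h/T$ and $W/T$ in place of $h$ and $W$. Indeed, an iterate that enters on one of the two paths has rescaled error $\lesssim\sqrt h/|a\lambda|\le h^{1/40}\sqrt{W/T}$. In either case of that theorem, the error at the exit is $\lesssim|\lambda|h/\sqrt{TW}\le h^{21/40}$ in the original units. So the iterate leaves on a path.

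Fix a level $\ell\in[\ell_0,2\ell_0]$. A *crossing* is a point $(t,\zeta(t))$ of a path at which $s_1=\ell$. It is *regular* if $\nu\ge h^{1/5}$ and $4W\le t\le1-4W$. In that case Lemma 2(ii) gives an admissible chart, with $|t_0-t|\lesssim h^{4/5}$. A crossing is *safe* if it is regular and
$$|\operatorname{Im}t_0|\ge K(h/\nu)^{3/2}.$$

**Proposition 1.** (a) *Suppose a path has $s_1>\ell$ at $t=0$ and all its crossings are safe. Then its output is an approximate zero associated to its own endpoint.*

(b) *Suppose a fold has an admissible chart with $|\kappa-K|\le1$, and $|\operatorname{Im}t_0|\le h^{3/2}$. Suppose its two paths have $s_1>\ell$ at $t=0$, and all their crossings with $|t-\operatorname{Re}t_0|>4W$ are safe. Then their two outputs have the same associated zero.*

*Proof.* For (a), take the window belonging to the first crossing, then the window belonging to the first crossing beyond it, and so on. By (3.4) these windows are disjoint, and $s_1>\ell$ outside them. Use (∗) outside the windows. Inside them use Theorem 1(a), which applies because $T\ge\nu^3$.

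For (b), the window of the given fold is disjoint from those of the crossings with $|t-\operatorname{Re}t_0|>4W$. By (3.4) it contains all other crossings. As in (a), each iterate reaches this window on its own path. Since $T\le1$, Theorem 1(b) applies, and both leave on the same path. As in (a), both follow that path to its end. □

## 4. Proof of the Upper Bound.

We use the integration formula of Shub–Smale [1993]; see also Beltrán–Pardo [2011]. For Gaussian $\phi\in\mathcal H_{(d)}$ and measurable $\Psi\ge0$,
$$\mathbb E\sum_{\phi(\zeta)=0}\Psi(\phi,\zeta)=\mathcal D\,\mathbb E'\,\Psi(\phi,\zeta).\tag{4.1}$$
Under the probability $\mathbb P'$ on the right, $\zeta$ is uniform and $\phi(\zeta)=0$. The matrix $\operatorname{Diag}(d_i^{-1/2})D\phi(\zeta)|_{\zeta^\perp}$ has the Gaussian density weighted by $|\det|^2$. The part of $\phi$ vanishing to second order at $\zeta$ is an independent Gaussian.

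The ordered squared singular values $\Lambda_i$ of this matrix have the Laguerre density (see Edelman [1988])
$$Z_{n,\alpha}^{-1}\prod_i\Lambda_i^\alpha e^{-\Lambda_i}\prod_{i<j}(\Lambda_i-\Lambda_j)^2,\qquad Z_{n,\alpha}=\prod_{j=0}^{n-1}j!\,(j+\alpha)!,$$
with $\alpha=1$. Bounding $\Lambda_j-\Lambda_1$ and $\Lambda_j-\Lambda_2$ by $\Lambda_j$, we see that the two smallest have joint density at most $\Lambda_1\Lambda_2^3Z_{n-2,5}/Z_{n,1}\le n^6\Lambda_1\Lambda_2^3$. Also $\mathbb P'(\Lambda_1\le x)\sim\frac12x^2Z_{n-1,3}/Z_{n,1}=\frac14n(n+1)x^2$ as $x\to0$. In our normalization,
$$(s_1,s_2)\text{ has density at most }N^Cs_1^3s_2^7,\qquad\mathbb P'(s_1\le s)\ge s^4\text{ for small }s.\tag{4.2}$$

Let $0<\delta\le1$. When $\|f\|,\|g\|\le N$, let $Q_\ell$ be the total number of

- zeros of $g$ with $s_1\le2\ell_0$,
- crossings that are not regular, and
- regular crossings that are not safe and have $t\nu\le\delta$.

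Otherwise put $Q_\ell=0$. Let $\mathcal B(\delta)$ be the event that $Q_\ell\ge1$ for every $\ell\in[\ell_0,2\ell_0]$.

**Proposition 2.** *For independent Gaussian $f$ and $g$,*
$$\mathbb P(\mathcal B(\delta))\le N^C\mathcal Dh^{3/2}(\delta^{1/2}+h^{1/20}).$$

*Proof.* We bound the expectation of the average of $Q_\ell$ over $\ell$. By (4.1) and (4.2), the zeros of $g$ contribute at most $N^C\mathcal Dh^2$.

By the area formula, the average number of crossings with a given property $\Psi$ is
$$\frac1{\ell_0}\int_0^1\sum_{f_t(\zeta)=0}|\dot s_1|\,\mathbf 1_\Psi\,\mathbf 1_{\ell_0\le s_1\le2\ell_0}\,dt.$$
Along a path, $\dot z=-A^{-1}\dot F(0)=-(b/s_1)v+O(1/s_2)$, and $\dot s_1=\operatorname{Re}\big(p+u^*D^2F(0)(\dot z,v)\big)$ wherever $s_1<s_2$. Hence $|\dot s_1|\lesssim|ab|/s_1+1/s_2$.

For fixed $t$, the system $f_t$ is Gaussian with variance in $[\frac12,1]$. The system $f-g$ is a multiple of $f_t$ plus an independent Gaussian with variance in $[1,2]$. So given $\zeta$ and $A$, the numbers $a$ and $b$ are independent complex Gaussians with variances at least $N^{-C}$. By (4.1) and (4.2), the expectation is at most
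$$N^C\mathcal D\int\Big(h|ab|+\frac{h^{3/2}}{s_2}\Big)\mathbf 1_\Psi\,d\Omega,\qquad d\Omega=s_2^7\,ds_2\,da\,db\,dt,\tag{4.3}$$
for any property $\Psi$ of $(s_2,a,b,t)$. Here $s_2,t\in[0,1]$, and $a,b$ range over the unit disc. Note that $\int|ab|\nu^{-q}d\Omega$ is finite for $q<3$, and so is $\int s_2^{-1}\nu^{-1}d\Omega$.

For $\nu<h^{1/5}$, take $q=11/4$. The integral in (4.3) is then $\lesssim h^{1+11/20}+h^{3/2+1/5}$. For $t\notin[4W,1-4W]$ it is $\lesssim hW$. So the crossings that are not regular contribute at most $N^C\mathcal Dh^{31/20}$.

If a regular crossing is not safe, then (3.2) gives
$$|\sin\arg(ab)|\lesssim\frac{\sqrt h}{\nu^2}+\frac{|ab|}{h}\Big(\frac h\nu\Big)^{3/2}\lesssim\frac{\sqrt h}{\nu^2}.$$
This confines $\arg a$ to a set of measure $\lesssim\sqrt h/\nu^2\le h^{1/10}$. Adding the condition $t\nu\le\delta$, we find that the integral in (4.3) is
$$\lesssim h^{3/2}\delta^{1/2}\int|ab|\,\nu^{-5/2}t^{-1/2}\,d\Omega+h^{3/2+1/10}\lesssim h^{3/2}(\delta^{1/2}+h^{1/10}).\qquad\square$$

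*Proof of Theorem A(a).* We may assume that $h$ is small, since otherwise the bound exceeds 1. Suppose $\|f\|,\|g\|\le N$ and $(f,g)\notin\mathcal B(1)$. Then Proposition 1(a) applies to every path for some $\ell$, and the algorithm succeeds.

Failure is unchanged when $f$ and $g$ are multiplied by the same positive number, so it is independent of $\|(f,g)\|$. Since $\mathbb P(\|(f,g)\|\le N)\ge\frac12$, we get
$$P(k)\le2\,\mathbb P(\mathcal B(1))\le N^C\mathcal Dk^{-3/2}.$$
By Markov's inequality, $P_g(k)\le N^2P(k)$ outside a set of $g$ of measure at most $N^{-2}$. □

## 5. Proofs of the Lower Bounds.

Fix $g\notin\Sigma$ with $\|g\|\le N$, and put $L=N/\chi(g)$. Probabilities now refer to $f$, and folds are counted only when $\|f\|\le N$. Since $f-g=(f_t-g)/t$, we have
$$tb=-u^*\tilde g(\zeta),\qquad tp=s_1-u^*D\tilde g(\zeta)v.\tag{5.1}$$

We need two facts about $\Sigma$. First, $\deg\Sigma\le N^C\mathcal D$. Indeed, $\Sigma$ lies in the zero set of the resultant of $\phi_1,\dots,\phi_n$ and $\det(\partial\phi_i/\partial x_j)_{1\le i,j\le n}$, which is a nonzero polynomial of at most that degree.

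Second, for almost every $f$, each singular system on the complex line $\{f_t\}$ has exactly one singular zero, and that zero is a fold. To see this, note that the pairs consisting of a system and a singular zero form an irreducible variety of dimension $N-1$. The pairs with $s_2=0$, $a=0$ or $u^*\tilde g(\zeta)=0$ lie in a proper subvariety. Any other pair defines a smooth branch of $\Sigma$ with tangent hyperplane $\{\phi:u^*\tilde\phi(\zeta)=0\}$, and this hyperplane determines $\zeta$. So a system with two such zeros is a singular point of $\Sigma$. The exceptional systems thus have codimension at least 2, and almost every line through $g$ misses them. We consider only such $f$.

Put $\xi=L^{-C_4}$, with $C_4$ large. Call $(t,\zeta)$ *special* if $f_t(\zeta)=0$ and
$$|a|,|p|,s_2\ge\xi,\qquad\tfrac12\xi^4\le|b|\le\xi^4,\qquad\Big|\arg\frac{-p^2}{ab}\Big|\le\frac1K.$$
At a special fold take $T=4K^2|ab|/|p|^2\le1$ in Lemma 2(i). This is allowed, because $|\lambda|=2K|b/p|\le\xi^2$. We have $\kappa^2=-Tp^2/4ab$, so $|\kappa-K|\le1$ for one sign of $\lambda$. Also $B$, $1/T$ and $1/|\lambda|$ are at most $L^C$. Special folds are therefore of the kind needed in Proposition 1(b).

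We write $|S|$ for the area of a set $S\subset\mathbb C$.

**Lemma 3.** *Let $S$ be a closed rectangle in the disc $|t-1|\le N^{-2}$. The expected number of special folds with time in $S$ is at least $L^{-C}\mathcal D|S|$.*

*Proof.* Fix $t\in S$. The density of $f_t$ at $\phi$ is
$$\pi^{-N}|t|^{-2N}\exp\big(-\|\phi-(1-t)g\|^2/|t|^2\big).$$
On $\|\phi\|\le N/2$ this is at least a universal constant times the standard Gaussian density, and there $\|f\|\le N$. We apply (4.1) and condition $\mathbb P'$ on $s_1\le s$, where $s\to0$. Then $u$ and $(\zeta,v)$ are uniform and independent, and they are independent of the singular values.

With probability at least $\frac12$, the matrix $(\tilde g(\zeta),D\tilde g(\zeta)v)$ has singular values in $[L^{-7},1]$. Let $u_1,u_2$ be the coordinates of $u$ along its orthonormalized columns. By (5.1),
$$|tb|=|u_1|\,\|\tilde g(\zeta)\|,\qquad|tp|\ge L^{-7}|u_2|-|u_1|-s.$$
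The density of $|u_1|^2$ is $(n-1)(1-x)^{n-2}$, so the condition on $b$ has probability at least $L^{-C}$. Given such a $u_1$, we have $|u_2|\ge1/n$ with probability at least $\frac12$, and then $|p|\ge\xi$.

Now fix $u,\zeta,v$. The events $|a|<\xi$ and $s_2<\xi$ have probability at most $N^C\xi^2$, the second by (4.2). The conditional mean of $\|\phi\|^2$ tends to $(n-1)(n+2)+(N-n-n^2)=N-2$. So $\|\phi\|>N/2$ has probability at most $4/N\le\frac13$. Finally, $\arg a$ is uniform and independent of all these events. Hence, for small $s$,
$$\mathbb E\int_S\#\{\zeta:(t,\zeta)\text{ is special and }s_1\le s\}\,dt\ge L^{-C}\mathcal D\,s^4|S|,$$
where $dt$ denotes area.

By Lemma 2(ii), each point counted here is one of the two zeros of a fold with $|t-t_0|\le L^Cs^2$ and $d(\zeta,\zeta_0)\le L^Cs$. Each fold therefore contributes at most $L^Cs^4$ to the integral. A fold that contributes for arbitrarily small $s$ is special and has its time in $S$, because these conditions are closed. There are at most $\deg\Sigma$ folds. Divide by $s^4$ and apply the reverse Fatou lemma. □

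**Lemma 4.** *Let $S_1,S_2$ be Borel subsets of $\{\delta\le|t|\le2\}$. Consider pairs of distinct folds, the first special with time $t_1\in S_1$ and the second with time $t_2\in S_2$. Their expected number is at most $L^C\delta^{-4}\mathcal D^2|S_1||S_2|$.*

*Proof.* We first show that $d(\zeta_1,\zeta_2)\ge L^{-C}$. Suppose $\zeta_2$ is represented by $\zeta_1+z$ with $\|z\|\le|b|/2$, where $b$ belongs to the first fold. From $F(z)+(t_2-t_1)\dot F(z)=0$ we get $|t_2-t_1|\le2\|z\|/|b|$. If $\|z\|\le L^{-C}$, the second fold would lie in the chart of the first, contrary to Lemma 1.

The time of a fold is locally a holomorphic function of $f$, with differential $\phi\mapsto-t\,u^*\tilde\phi(\zeta)/b$. Hence $\|dt_2\|\ge\delta N^{-7}$. Let $e$ be a unit vector orthogonal to $\zeta_2$ in the span of $\zeta_1,\zeta_2$, and let $u$ belong to the first fold. The system
$$\phi_i(x)=u_i\langle x,\zeta_1\rangle^{d_i-1}\langle x,e\rangle$$
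has norm at most 1 and lies in $\ker dt_2$. It satisfies $|dt_1(\phi)|\ge\delta N^{-7}\sin d(\zeta_1,\zeta_2)$. So the real normal Jacobian $\|dt_1\wedge dt_2\|^2$ of the map $f\mapsto(t_1,t_2)$ is at least $\delta^4L^{-C}$.

A fiber of this map consists of transversal intersection points of the hypersurfaces $\{f:f_{t_1}\in\Sigma\}$ and $\{f:f_{t_2}\in\Sigma\}$. Each $f$ occurs at most once in a fiber, since a time determines its fold. By Bezout's theorem the fiber lies in a variety of pure dimension $N-2$ and degree at most $(\deg\Sigma)^2$.

A variety of pure dimension $m$ and degree $q$ has volume at most $q\pi^mr^{2m}/m!$ in a ball of radius $r$ (see Chirka [1989]). The integral of the Gaussian density over a fiber is therefore at most $(\deg\Sigma)^2$. The coarea formula completes the proof. □

For $\eta\le\frac14N^{-2}$ put
$$S(\eta)=\{t:\ |\operatorname{Re}t-1+\tfrac12N^{-2}|\le\tfrac14N^{-2},\ |\operatorname{Im}t|\le\eta\}.$$
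Suppose $S(\eta)\subset S_2\subset\{\delta\le|t|\le2\}$. Let $\mathcal A$ be the event that there is a special fold with time in $S(\eta)$ and no other fold with time in $S_2$. Its indicator is at least the count of Lemma 3 minus the count of Lemma 4. So there is a universal $C_5$ such that
$$\mathbb P(\mathcal A)\ge L^{-C_5}\mathcal D\eta\qquad\text{whenever}\qquad\delta^{-4}\mathcal D|S_2|\le L^{-C_5}.\tag{5.2}$$

*Proof of Theorem A(b).* For Gaussian $g$, the columns $g(\zeta)$ and $Dg(\zeta)v$ are independent, with covariances at least $I$. Each lies within $x\sqrt2$ of the line spanned by the other with probability at most $2x^2$. So their least singular value is below $x$ with probability at most $4x^2$, and Markov's inequality gives $\mathbb P(\chi(g)<N^{-2})\le8N^{-4}$. Also $\mathbb P(\|g\|>N)\le\mathbb E\|g\|^4/N^4\le2N^{-2}$. We discard these $g$, so that $L\le N^3$.

Take $\delta=N^{-C_6}$ with $C_6$ large, and let $h\le N^{-C}$. By Proposition 2 and Markov's inequality, outside a further set of $g$ of measure at most $N^{-2}$,
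$$\mathbb P_f(\mathcal B(2\delta))\le\tfrac12N^{-3C_5}\mathcal Dh^{3/2}.$$
Together with the set discarded in Section 4, the exceptional $g$ have measure at most $5N^{-2}<1/N$.

Take $\eta=h^{3/2}$ and
$$S_2=\{t:\ \delta\le\operatorname{Re}t\le1,\ |\operatorname{Im}t|\le K(h/\delta)^{3/2}\}.$$
If $k\ge N^C\mathcal D^{2/3}$ with $C$ large, then (5.2) applies. Hence $\mathcal A\setminus\mathcal B(2\delta)$ has probability at least $\frac12N^{-3C_5}\mathcal Dh^{3/2}$.

On this event choose $\ell$ with $Q_\ell=0$. The special fold $(t_0,\zeta_0)$ has an admissible chart, all paths start with $s_1>\ell$, and all crossings are regular. A crossing that is not safe has $t,\nu>2\delta$, so its fold has time in $S_2$. That fold must be the special one, and then $|t-\operatorname{Re}t_0|\le4W$. Proposition 1(b) shows that the algorithm fails. Averaging over $g$ gives the bound for $P(k)$. □

*Proof of Theorem B(a).* Since $g\notin\Sigma$, there is $\delta\in(0,\frac12)$ such that $f_t\notin\Sigma$ whenever $|t|\le\delta$ and $\|f\|\le N$. Let $S_2$ be the part of an open neighborhood of $[0,1]$ in $\mathbb C$ on which $|t|\ge\delta$. Choose the neighborhood so thin that (5.2) applies, and keep it fixed. Take $\eta=h^{3/2}$. By Proposition 1(b), it suffices to show that for small $h$, on $\mathcal A$, the two paths of the special fold have no crossing with $|t-\operatorname{Re}t_0|>4W$.

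Such crossings with $|t-t_0|\le L^{-C}$ are excluded by (3.3). Suppose crossings with $|t-t_0|>L^{-C}$ occurred along a sequence $h\to0$. Pass to a subsequence on which $f$, $t$ and $t_0$ converge. In the limit $f_t\in\Sigma$, with $t\in[0,1]$ and $t\ne t_0$. The equation of $\Sigma$ does not vanish identically on the limit line, since that line contains $g$. By Hurwitz's theorem, the approximating lines have a second singular time in $S_2$. This contradicts $\mathcal A$. □

*Proof of Theorem B(b).* Take $S_2=S(\eta)$, $\delta=\frac12$ and $\eta=L^{-C_7}\min(\rho^2,1/\mathcal D)$, with $C_7$ large. By (5.2), a special fold with time in $S(\eta)$ exists with probability at least $L^{-C}\min(1,\mathcal D\rho^2)$. At $t=\operatorname{Re}t_0$, (3.3) gives a zero with $s_1\le L^C\sqrt\eta$. Moreover $\|f_t\|\ge\|f_{t_0}\|-2N\eta\ge\frac12N^6\xi$. So $\mu_{\rm norm}\ge\xi/(2s_1)\ge1/\rho$ at that zero. □

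## References

Beltrán, C. and Pardo, L. M., *Fast linear homotopy to find approximate zeros of polynomial systems*, Found. Comput. Math. **11** (2011), 95–129.

Bürgisser, P. and Cucker, F., *On a problem posed by Steve Smale*, Ann. of Math. **174** (2011), 1785–1836.

Cayley, A., *Application of the Newton–Fourier method to an imaginary root of an equation*, Quart. J. Pure Appl. Math. **16** (1879), 179–185.

Chirka, E. M., *Complex Analytic Sets*, Kluwer, Dordrecht, 1989.

Edelman, A., *Eigenvalues and condition numbers of random matrices*, SIAM J. Matrix Anal. Appl. **9** (1988), 543–560.

Hauenstein, J. D., Hills, C., Sommese, A. J. and Wampler, C. W., *Branch points of homotopies, Part I: Distribution and probability of failure*, preprint, University of Notre Dame.

Shub, M., *Complexity of Bezout's Theorem VI: Geodesics in the condition (number) metric*, Found. Comput. Math. **9** (2009), 171–178.

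Shub, M. and Smale, S., *Complexity of Bezout's Theorem II: Volumes and probabilities*, in Computational Algebraic Geometry, Progress in Mathematics **109**, Birkhäuser (1993), 267–285.

Shub, M. and Smale, S., *Complexity of Bezout's Theorem IV: Probability of success; extensions* (referred to as Bez IV), SIAM J. Numer. Anal. **33** (1996), 128–148.

Telen, S., Van Barel, M. and Verschelde, J., *A robust numerical path tracking algorithm for polynomial homotopy continuation*, SIAM J. Sci. Comput. **42** (2020), A3610–A3637.
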